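\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand\RR{\mathbb{R}}
\newcommand\Nc{\mathcal{N}}
\newcommand\Zc{\mathcal{Z}}
\newcommand\Pc{\mathcal{P}}
\newcommand\ii{\mathrm{i}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Exact Last-Iterate Rate of Inexact Consensus ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact consensus ADMM (IC-ADMM) of Chang, Hong and Wang lets a network of agents minimize a sum of convex composite functions with one proximal gradient step per agent and iteration. Without strong convexity or an error bound, the best known rate for its last iterate has order $k^{-1/2}$. We show that this order is caused only by differences between the agents' non-smooth terms. The worst-case consensus error after $k$ iterations is $\Theta(Rk^{-3/4}+\delta k^{-1/2})$, where $R$ is an initial distance and $\delta$ measures those differences. The worst-case objective gap has $R+\delta$ times this order. In particular, when the agents share an arbitrary convex regularizer or constraint set, the exact rate is $k^{-3/4}$. The upper and lower bounds hold on every connected graph and for all admissible parameters, with constants independent of the dimension. We also extend the linear convergence of IC-ADMM to agent-specific weighted $\ell_1$ terms, at a global rate independent of the weights and of the initial point.
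\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $N$ agents, such as sensors or database servers, hold private data and can exchange messages only with their neighbors. Fitting one model to all of the data leads to the problem
\begin{equation}
{\sf (P1)}\quad \min_{x\in\RR^K}\ \phi(x)\triangleq\sum_{i=1}^N\phi_i(x),
\qquad \phi_i(x)=f_i(A_ix)+g_i(x).
\end{equation}
Only agent $i$ knows the smooth loss $f_i$, the data matrix $A_i$ and the non-smooth term $g_i$, which may include the indicator function of a constraint set.

Chang, Hong and Wang \cite{CHW} introduced IC-ADMM by replacing the subproblem of the consensus ADMM (C-ADMM) \cite{Mateos} with one proximal gradient step. Their main result \cite[Theorem 1]{CHW} has two parts. First, the iterates converge if each $f_i$ is smooth and strongly convex and the proximal parameters are large enough. This part gives no rate. Second, convergence is linear if, in addition, every $g_i$ vanishes and every $A_i$ has full column rank.

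Much of the later theory concerns PG-EXTRA \cite{PGEXTRA}, which is the same recursion with edge weights and a uniform step size. Li and Yan \cite{LiYan} found its optimal step-size range. For \emph{time averages} of the iterates, $O(1/k)$ bounds are available for this family of methods \cite{Aybat,HongChang}. For the \emph{last iterate}, the theory of primal-dual splitting gives $o(k^{-1/2})$ \cite{Davis}. Pu, Tam and Timms \cite{PTT} recently proved this order for the consensus and optimality residuals of PG-EXTRA, answering a question from \cite{PGEXTRA}. They also obtained $o(1/k)$ for a different algorithm with momentum. For general two-block ADMM the exponent $1/2$ cannot be improved \cite{DY1,Chen}.

Faster rates are known under more regularity. A smooth block speeds up Douglas--Rachford splitting \cite{DY2}. Metric subregularity gives linear rates for related distributed methods, in terms of a modulus of the instance \cite{Latafat,YuanXiao}. With strongly convex losses, specially designed methods converge linearly when the non-smooth term is shared, while no dimension-free linear rate is possible for general agent-specific terms \cite{ARYS}.

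These results leave open the speed of IC-ADMM itself in its most common use, where the losses differ, the data matrices are rank deficient and the regularizer is shared. We settle this question by finding how the worst case depends on the mismatch $\delta$ between the $g_i$'s. Our contributions are as follows.
\begin{itemize}
\item We bound the last-iterate consensus error and optimality residual by $O(Rk^{-3/4}+\delta k^{-1/2})$, and the objective gap by $R+\delta$ times this quantity (Theorem~\ref{thm:main}(b)). For a shared regularizer, the number of iterations needed for accuracy $\varepsilon$ drops from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-4/3})$. The algorithm is unchanged, and the regularizer may be any closed convex function.
\item We prove matching lower bounds for the consensus error and the objective gap, for all $R$ and $\delta$ and on every connected graph (Theorem~\ref{thm:lower}).
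\item We prove a uniform global linear rate when only the sum of the losses is strongly convex and the $g_i$'s are agent-specific weighted $\ell_1$ terms or sign constraints (Theorem~\ref{thm:main}(c)).
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:upper} reviews IC-ADMM and states its convergence rates, Section~\ref{sec:lower} shows that the sublinear rates are tight, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

{\bf Notations:} $\|\cdot\|$ is the Euclidean norm and $\|y\|_A^2=\ip{y}{Ay}$. The range and the pseudoinverse of $A$ are $\ran A$ and $A^\dagger$. A vector $y\in\RR^{NK}$ has blocks $y_1,\ldots,y_N\in\RR^K$, and $[x]\triangleq\mathbf 1_N\otimes x$ stacks $N$ copies of $x$. The indicator function of a set $X$ is $\iota_X$.

\section{Applications and Network Model}\label{sec:model}

\subsection{Application to Data Regression}

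In regression with row partitioned data, $f_i(A_ix)$ is the squared or logistic loss on the samples of agent $i$. The regularizer belongs to the model rather than to the data. It is therefore natural to take $g_i=w_ig$ for one function $g$ and weights
\begin{equation}\label{eq:weights}
w_i>0,\qquad w_1+\cdots+w_N=1.
\end{equation}
The IC-ADMM experiments of \cite{CHW} have this form, with $w_i=1/N$ and $g$ an $\ell_1$ norm plus a box constraint. Group norms, the nuclear norm and semidefinite constraints are other examples of $g$. Agents may also add private penalties, and then the $g_i$'s are only approximately shared.

\subsection{Network Model and Assumptions}

The network is an undirected graph on $\{1,\ldots,N\}$ with neighbor sets $\Nc_i$, adjacency matrix $W$, degree matrix $D$ and Laplacian $L=D-W$. We write $F_i(x)=f_i(A_ix)$.

\begin{Assumption}\label{as:graph}
The graph is connected and $N\ge2$.
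\end{Assumption}
\begin{Assumption}\label{as:convex}
Each $g_i$ is proper, closed and convex, and $\phi$ attains a finite minimum $\phi^\star$.
\end{Assumption}
\begin{Assumption}\label{as:smooth}
Each $F_i:\RR^K\to\RR$ is convex and has an $\ell_i$-Lipschitz gradient, where $\ell_i\ge0$.
\end{Assumption}

For $y\in\RR^{NK}$, let $F(y)=\sum_iF_i(y_i)$, $G(y)=\sum_ig_i(y_i)$ and $\Phi=F+G$. Given the penalty parameter $c>0$ of the algorithm, put $S=cL\otimes I_K$. The \emph{consensus error} of $y$ is $\|y\|_S$. Its square is $c$ times the sum of $\|y_i-y_j\|^2$ over the edges. By Assumption~\ref{as:graph}, $\ran S=\{q:\sum_iq_i=0\}$.

Fix weights as in \eqref{eq:weights}, and let $\bar y=\sum_iw_iy_i$ and $g=\sum_ig_i$. We say that the non-smooth terms have \emph{mismatch at most $\delta$}, where $0\le\delta<\infty$, if
\begin{equation}\label{eq:mismatch}
g(\bar y)\le G(y)+\delta\|y\|_S\qquad\forall y\in\RR^{NK}.
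\end{equation}
If $g_i=w_ig$, then Jensen's inequality gives $\delta=0$. More generally, let $g_i=w_ig_0+h_i$, with $g_0$ convex and each $h_i$ real-valued and $\rho$-Lipschitz. Then $g(\bar y)\le G(y)+\rho\sum_i\|y_i-\bar y\|$, so \eqref{eq:mismatch} holds with $\delta$ proportional to $\rho$. Differences between the losses $F_i$ do not enter $\delta$.

\section{Convergence Rates of Inexact Consensus ADMM}\label{sec:upper}

\subsection{Review of IC-ADMM}

Let $\beta_i$ be the proximal parameter of agent $i$, and let $\gamma_i=\beta_i+2c|\Nc_i|$. Define ${\rm prox}_{g_i}^{\gamma_i}(s)=\arg\min_x\{g_i(x)+\frac{\gamma_i}2\|x-s\|^2\}$. Starting from any $y^0$ and from $p^0=0$, IC-ADMM \cite[Algorithm 2]{CHW} computes
\begin{subequations}\label{eq:alg}
\begin{align}
p_i^{k}&=p_i^{k-1}+c\sum_{j\in\Nc_i}(y_i^{k-1}-y_j^{k-1}),\\
y_i^{k}&={\rm prox}_{g_i}^{\gamma_i}\Big(\frac1{\gamma_i}\Big(\beta_iy_i^{k-1}-\nabla F_i(y_i^{k-1})-p_i^{k}
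+c\sum_{j\in\Nc_i}(y_i^{k-1}+y_j^{k-1})\Big)\Big).
\end{align}
\end{subequations}
Put $\Gamma=\diag\{\gamma_i\}\otimes I_K$, $H=\diag\{\ell_i\}\otimes I_K$ and $q^k=p^{k+1}$. Then $q^0=Sy^0$, and \eqref{eq:alg} is equivalent to
\begin{subequations}\label{eq:compact}
\begin{align}
s^{k+1}&\triangleq-\nabla F(y^k)-q^k-Sy^k-\Gamma(y^{k+1}-y^k)\in\partial G(y^{k+1}),\label{eq:compact-y}\\
q^{k+1}&=q^k+Sy^{k+1}.
\end{align}
\end{subequations}
We call the parameters \emph{admissible} if
\begin{equation}\label{eq:cond}
Q\triangleq\Gamma-\tfrac34S-\tfrac12H\succ0.
\end{equation}
The state $z^k=(y^k,q^k)$ lies in $\Zc=\RR^{NK}\times\ran S$, which we equip with the norm
\[
\|(y,q)\|_\Zc^2=\|y\|_M^2+\|q\|_{S^\dagger}^2,\qquad M\triangleq\Gamma-\tfrac12S\succ0.
\]
The fixed points of \eqref{eq:compact} form the set $\Zc^\star=\{([x],q)\in\Zc:-q\in\partial\Phi([x])\}$ of primal-dual solutions. For each of them, $x$ solves {\sf (P1)}.

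\subsection{Improved Convergence Theorem}

To a minimizer $x^\star$ of $\phi$ we attach the reference point
\begin{equation}\label{eq:ref}
z^\circ=([x^\star],q^\circ)\in\Zc,\qquad q_i^\circ=w_i\sum_{j=1}^N\nabla F_j(x^\star)-\nabla F_i(x^\star).
\end{equation}
Thus $\|z^0-z^\circ\|_\Zc$ combines the initial error with the spread of the local gradients at $x^\star$.

An \emph{instance} consists of a dimension $K$, functions satisfying Assumptions~\ref{as:convex} and~\ref{as:smooth}, and an initial point $y^0$. For $R,\delta\ge0$, let $\Pc(R,\delta)$ be the class of instances that satisfy \eqref{eq:mismatch} and have $\|z^0-z^\circ\|_\Zc\le R$ for some minimizer. Define
\begin{equation}\label{eq:rate}
\epsilon_k\triangleq Rk^{-3/4}+\delta k^{-1/2}.
\end{equation}
Throughout, $C$ denotes a positive constant that may change from line to line and depends only on the graph and on $c,\beta_i,\ell_i,w_i$. It never depends on $k$, $K$, $R$, $\delta$ or the instance.

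\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:smooth} and condition \eqref{eq:cond} hold.
\begin{itemize}
\item[(a)] If $\Zc^\star\ne\emptyset$, then $z^k$ converges to a point of $\Zc^\star$. Hence $y_1^k,\ldots,y_N^k$ converge to the same solution of {\sf (P1)}. The set $\Zc^\star$ is nonempty under the hypotheses of (b) or of (c).

\item[(b)] For every instance in $\Pc(R,\delta)$ and every $k\ge1$,
\begin{align}
\|y^k\|_S+\|y^k-y^{k-1}\|+\dist\big(0,\partial\Phi(y^k)+q^k\big)&\le C\epsilon_k,\label{eq:up1}\\
\phi(\bar y^k)-\phi^\star&\le C(R+\delta)\epsilon_k.\label{eq:up2}
\end{align}
For a shared regularizer, the right-hand sides are $CRk^{-3/4}$ and $CR^2k^{-3/4}$.

\item[(c)] Suppose that $\sum_iF_i$ is $\mu$-strongly convex with $\mu>0$, and that $g_i(x)=\sup_{s\in X_i}\ip sx$, where each $X_i$ is a product of $K$ nonempty closed intervals, bounded or not. Then, for every $k\ge0$,
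\begin{equation}\label{eq:linear}
\dist_\Zc^2(z^{k+1},\Zc^\star)\le\Big(1+\frac{\mu}{C(1+\mu)}\Big)^{-1}\dist_\Zc^2(z^k,\Zc^\star).
\end{equation}
\end{itemize}
\end{Theorem}

Appendix~\ref{app:main} contains the proof. Note that $\bar y^k$ averages over the agents and not over time.

Part (b) is the main result. Its proof compares two time scales. When $\delta=0$, the objective gaps are summable, and this limits the typical displacement of $y^t$ over $h$ steps near time $k$ to order $R\sqrt{h/k}$. On the other hand, the velocity $y^{t+1}-y^t$ typically needs about $\sqrt k$ steps to turn. Taking $h$ of order $\sqrt k$ bounds the speed by order $Rk^{-3/4}$.

\begin{Remark}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{CHW}. There, $f_i$ has Lipschitz constant $L_{f,i}$ for its gradient and strong convexity modulus $\sigma_{f,i}^2\le L_{f,i}$, a primal-dual solution is given, and
\[
\beta_i>\frac{L_{f,i}^2}{\sigma_{f,i}^2}\lambda_{\max}(A_i^TA_i)-c\lambda_{\min}(D+W).
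\]
With $\ell_i=L_{f,i}\lambda_{\max}(A_i^TA_i)$, this gives $\Gamma-S\succ H$ and hence \eqref{eq:cond}. The linear convergence in \cite{CHW} is covered, in an equivalent norm, by the case $X_i=\{0\}$ of (c). Other boxes $X_i$ give weighted $\ell_1$ norms and sign constraints.
\end{Remark}

\begin{Remark}
Since $L\preceq2D$, the local rule $\beta_i>(\ell_i-c|\Nc_i|)/2$ implies \eqref{eq:cond}. We do not claim this parameter range, or convergence within it, as new. For uniform $\gamma_i$ and $\ell_i$, condition \eqref{eq:cond} is the optimal condition of \cite{LiYan}.
\end{Remark}

\section{Tightness of the Rates}\label{sec:lower}

The next theorem shows that no term in the bounds of Theorem~\ref{thm:main}(b) can be improved.

\begin{Theorem}\label{thm:lower}
Let Assumption~\ref{as:graph} and condition \eqref{eq:cond} hold. There are constants $C$ and $k_0$, depending only on the graph and on $c,\beta_i,\ell_i,w_i$, such that for all $k\ge k_0$ and all $R,\delta\ge0$,
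\begin{equation}\label{eq:low}
\sup_{\Pc(R,\delta)}\|y^k\|_S\ge\frac{\epsilon_k}{C},\qquad
\sup_{\Pc(R,\delta)}\big(\phi(\bar y^k)-\phi^\star\big)\ge\frac{(R+\delta)\epsilon_k}{C}.
\end{equation}
The first bound already holds over the instances with $K\le3$.
\end{Theorem}

Appendix~\ref{app:lower} contains the proof. It starts from the known slow rotation of splitting methods between nearly parallel subspaces \cite{DY1,Chen}. To produce this rotation with a \emph{shared} constraint, we place the agents on opposite edges of a thin tetrahedron. A drifting multiplier holds them there for $k$ steps, provided that the amplitude is at most of order $Rk^{-1/4}$. Multiplying by the angular speed $k^{-1/2}$ gives the exponent $3/4$. The hard instances depend on $k$, and for the objective gap their dimension does too.

\begin{Remark}
The proofs change only in their constants when the edges carry positive weights. They therefore cover PG-EXTRA with step size $\tau$ and a mixing matrix $W_{\rm mix}$ that is positive on the edges. This is the case $\Gamma=I/\tau$ and $S=(I-W_{\rm mix})\otimes I_K/(2\tau)$.
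\end{Remark}

\begin{Remark}
Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:lower} also hold for the exact C-ADMM, for every $c>0$. That method is \eqref{eq:compact} with $\beta_i=0$ and with $(F,G,H)$ replaced by $(0,\Phi,0)$, so \eqref{eq:cond} holds. Lemma~\ref{lem:step} and \eqref{eq:res} apply to this splitting, and Lemma~\ref{lem:gap} does not involve the algorithm. The hard instances have linear $F_i$, for which linearization is exact. Thus solving the subproblems exactly does not improve the worst-case order.
\end{Remark}

\section{Conclusions}\label{sec:concl}

We have determined, up to constant factors, the worst-case consensus error and objective gap of the last iterate of IC-ADMM. The rate is $k^{-3/4}$ for a shared regularizer, and a term of order $k^{-1/2}$ appears only through the mismatch between the non-smooth terms. We have also obtained a uniform linear rate for weighted $\ell_1$ terms. The dependence of the constants on the network has not been optimized. We claim no new sublinear rate when \eqref{eq:mismatch} fails for every finite $\delta$, as it does when the agents have different constraint sets.

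\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Each of $S,\Gamma,H,M,Q$ is a fixed $N\times N$ matrix tensored with $I_K$. Hence $\|y\|$, $\|y\|_M$ and $\|y\|_Q$ agree up to factors $C$. So do $\|y\|_S$ and $\|y-[\bar y]\|$, and so do $\|q\|$ and $\|q\|_{S^\dagger}$ for $q\in\ran S$. For such $q$ we also have $|\ip qy|\le\|q\|_{S^\dagger}\|y\|_S$.

Let $T:\Zc\to\Zc$ be the map $z^t\mapsto z^{t+1}$ defined by \eqref{eq:compact}, and put
\[
d^t=y^{t+1}-y^t,\qquad v_t=\|z^{t+1}-z^t\|_\Zc=\big(\|d^t\|_M^2+\|y^{t+1}\|_S^2\big)^{1/2}.
\]
For $t\ge1$, let $r^t=\nabla F(y^t)+s^t+q^t\in\partial\Phi(y^t)+q^t$. By \eqref{eq:compact}, $r^t=\nabla F(y^t)-\nabla F(y^{t-1})-(\Gamma-S)d^{t-1}$. Therefore
\begin{equation}\label{eq:res}
\|r^t\|\le C\|d^{t-1}\|\le Cv_{t-1},\qquad\|y^t\|_S\le v_{t-1}.
\end{equation}

\begin{Lemma}\label{lem:step}
There is $\nu\ge1/C$ such that, for all $z',z''\in\Zc$,
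\begin{equation}\label{eq:avg}
\|Tz'-Tz''\|_\Zc^2+\nu\|(Tz'-z')-(Tz''-z'')\|_\Zc^2\le\|z'-z''\|_\Zc^2.
\end{equation}
Moreover, for every $\hat z=([x],\hat q)\in\Zc$ with $\phi(x)<\infty$ and every $t\ge0$,
\begin{equation}\label{eq:three}
2\big(\Phi(y^{t+1})+\ip{\hat q}{y^{t+1}}-\phi(x)\big)\le\|z^t-\hat z\|_\Zc^2-\|z^{t+1}-\hat z\|_\Zc^2+Cv_t^2.
\end{equation}
\end{Lemma}

{\bf Proof:} Let $z=(y,q)$ and $z^+=(y^+,q^+)$ be points of $\Zc$ with $q^+=q+Sy^+$, and let $d=y^+-y$. Then $q+Sy+\Gamma d=q^++(\Gamma-S)d$. Expanding squares gives the following identities, in which the quadratic form of $\Gamma-S$ may be indefinite:
\begin{align*}
2\ip{q^+}{y^+}&=\|q^+\|_{S^\dagger}^2-\|q\|_{S^\dagger}^2+\|y^+\|_S^2,\\
2\ip{(\Gamma-S)d}{y^+}&=\|y^+\|_{\Gamma-S}^2-\|y\|_{\Gamma-S}^2+\|d\|_{\Gamma-S}^2,\\
\|y^+\|_S^2&=\tfrac12\big(\|y^+\|_S^2-\|y\|_S^2\big)+\tfrac14\|d\|_S^2+\tfrac14\|2y^+-d\|_S^2.
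\end{align*}
Combining them, we get
\begin{equation}\label{eq:id}
2\ip{q+Sy+\Gamma d}{y^+}=\|z^+\|_\Zc^2-\|z\|_\Zc^2+\|d\|_{Q+H/2}^2+\tfrac14\|2y^+-d\|_S^2.
\end{equation}

First take $z=z'-z''$ and $z^+=Tz'-Tz''$. By \eqref{eq:compact-y}, $q+Sy+\Gamma d=-a-s$, where $a$ is the difference of the two gradients and $s$ is the difference of the two subgradients. Monotonicity of $\partial G$ gives $\ip s{y^+}\ge0$. The gradient of a smooth convex function is cocoercive \cite{BC}, that is, $\ell_i\ip{a_i}{y_i}\ge\|a_i\|^2$. By Young's inequality, $\ip a{y^+}\ge-\frac14\|d\|_H^2$. So \eqref{eq:id} yields
\[
\|z^+\|_\Zc^2+\|d\|_Q^2+\tfrac14\|2y^+-d\|_S^2\le\|z\|_\Zc^2.
\]
Since $\|z^+-z\|_\Zc^2=\|d\|_M^2+\|y^+\|_S^2\le C\big(\|d\|_Q^2+\frac14\|2y^+-d\|_S^2\big)$, this proves \eqref{eq:avg}.

Next, convexity and smoothness give
\[
\Phi(y^{t+1})-\phi(x)\le\ip{\nabla F(y^t)+s^{t+1}}{y^{t+1}-[x]}+\tfrac12\|d^t\|_H^2.
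\]
Add $\ip{\hat q}{y^{t+1}}=\ip{\hat q}{y^{t+1}-[x]}$ to both sides and substitute \eqref{eq:compact-y}. Applying \eqref{eq:id} with $z=z^t-\hat z$ and $z^+=z^{t+1}-\hat z$ gives \eqref{eq:three}. \hfill$\blacksquare$

We use \eqref{eq:avg} for the pair $(z^{t+1},z^t)$ and for the pair $(z^t,z^\star)$ with $z^\star\in\Zc^\star$:
\begin{align}
v_{t+1}^2+\nu\|d^{t+1}-d^t\|_M^2&\le v_t^2,\label{eq:second}\\
\|z^{t+1}-z^\star\|_\Zc^2+\nu v_t^2&\le\|z^t-z^\star\|_\Zc^2.\label{eq:fejer}
\end{align}
In particular, $v_t$ is nonincreasing.

For a minimizer $x^\star$, let $s^\circ=-\sum_i\nabla F_i(x^\star)$. Optimality means that $s^\circ\in\partial g(x^\star)$. The functions
\[
B_i(x)=F_i(x)-F_i(x^\star)-\ip{\nabla F_i(x^\star)}{x-x^\star},\qquad
B_g(x)=g(x)-g(x^\star)-\ip{s^\circ}{x-x^\star}
\]
are nonnegative, and $\phi-\phi^\star=\sum_iB_i+B_g$. Since $B_i\ge0$ has an $\ell_i$-Lipschitz gradient,
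\begin{equation}\label{eq:breg}
\|\nabla B_i(x')\|^2\le2\ell_iB_i(x'),\quad\text{and hence}\quad B_i(x)\le2B_i(x')+\ell_i\|x-x'\|^2.
\end{equation}

\begin{Lemma}\label{lem:gap}
Under \eqref{eq:mismatch}, there is $z^\star=([x^\star],q^\star)\in\Zc^\star$ with $\|q^\star-q^\circ\|_{S^\dagger}\le\delta$. The function $\Psi(y)=\Phi(y)+\ip{q^\star}y-\phi^\star$ is nonnegative, and
\begin{equation}\label{eq:gap}
\phi(\bar y)-\phi^\star\le2\Psi(y)+4\delta\|y\|_S+C\|y\|_S^2\qquad\forall y.
\end{equation}
\end{Lemma}

{\bf Proof:} By \eqref{eq:ref}, $\ip{q^\circ}y=-\ip{s^\circ}{\bar y-x^\star}-\sum_i\ip{\nabla F_i(x^\star)}{y_i-x^\star}$. With \eqref{eq:mismatch}, this gives
\begin{equation}\label{eq:pen}
\Phi(y)+\ip{q^\circ}y+\delta\|y\|_S-\phi^\star\ge\sum_iB_i(y_i)+B_g(\bar y)\ge0.
\end{equation}
The left side vanishes at $[x^\star]$, which therefore minimizes it. The seminorm $\|\cdot\|_S$ is finite everywhere, and its subdifferential at $[x^\star]$ is the unit ball of $\|\cdot\|_{S^\dagger}$ in $\ran S$. The sum rule now gives $q^\star\in\ran S$ with $\|q^\star-q^\circ\|_{S^\dagger}\le\delta$ and $-q^\star\in\partial\Phi([x^\star])$. Hence $z^\star\in\Zc^\star$ and $\Psi\ge0$.

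By \eqref{eq:breg}, $\phi(\bar y)-\phi^\star\le2\big(\sum_iB_i(y_i)+B_g(\bar y)\big)+C\|y\|_S^2$. The left side of \eqref{eq:pen} is at most $\Psi(y)+2\delta\|y\|_S$, and \eqref{eq:gap} follows. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:main}(a):} By \eqref{eq:fejer}, $\{z^t\}$ is bounded and $v_t\to0$. Since $T$ is continuous, every cluster point lies in $\Zc^\star$. Applying \eqref{eq:fejer} to one cluster point shows that the whole sequence converges to it. Lemma~\ref{lem:gap} gives $\Zc^\star\neq\emptyset$ in case (b), and case (c) is treated below. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:main}(b):} Take $z^\star$ from Lemma~\ref{lem:gap} and put $\hat R=R+\delta$. By \eqref{eq:fejer},
\begin{equation}\label{eq:basic}
\|z^t-z^\star\|_\Zc\le\hat R\quad\forall t,\qquad\sum_{t\ge0}v_t^2\le C\hat R^2.
\end{equation}
If $\hat R=0$ the sequence is constant, so assume $\hat R>0$. For $t\ge1$, define
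\[
e_t=\phi(\bar y^t)-\phi^\star,\qquad\Lambda_t=\Phi(y^t)+\ip{q^t}{y^t}-\phi^\star.
\]
The subgradient inequality and \eqref{eq:res} give $\Lambda_t\le\ip{r^t}{y^t-[x^\star]}\le C\hat Rv_{t-1}$. Also $|\Lambda_t-\Psi(y^t)|=|\ip{q^t-q^\star}{y^t}|\le\hat Rv_{t-1}$. Using $\Psi\ge0$ and then \eqref{eq:gap}, we obtain
\begin{equation}\label{eq:values}
|\Lambda_t|+\Psi(y^t)+e_t\le C\hat Rv_{t-1}.
\end{equation}
By \eqref{eq:res} and \eqref{eq:values}, it suffices to prove $v_{k-1}\le C\epsilon_k$. Fix integers $n,h\ge1$, and let
\[
I=\{n+1,\ldots,2n\},\qquad U=\hat R^2+\delta nv_n.
\]

\emph{Step 1: the sum of the objective gaps.} Summing \eqref{eq:three} with $\hat z=z^\star$ gives $\sum_{t\ge1}\Psi(y^t)\le C\hat R^2$. For $t\in I$ we have $\|y^t\|_S\le v_{t-1}\le v_n$. Hence \eqref{eq:gap} and \eqref{eq:basic} imply
\begin{equation}\label{eq:sumgap}
\sum_{t\in I}e_t\le CU.
\end{equation}

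\emph{Step 2: displacement over $h$ steps.} We compare with an earlier iterate, a device familiar from other last-iterate analyses \cite{SZ,LiuHu}. For $t\in I$, apply \eqref{eq:three} with $\hat z=([\bar y^t],q^\star)$ at the times $j=t,\ldots,t+h-1$. Its left side equals $2(\Psi(y^{j+1})-e_t)\ge-2e_t$. With $P_t=\|q^t-q^\star\|_{S^\dagger}^2$, the sum of these inequalities gives
\[
\|y^{t+h}-[\bar y^t]\|_M^2\le\|y^t-[\bar y^t]\|_M^2+P_t-P_{t+h}+2he_t+C\sum_{j=t}^{t+h-1}v_j^2.
\]
Now sum over $t\in I$. The dual terms telescope:
\[
\sum_{t\in I}(P_t-P_{t+h})=\sum_{j=1}^h(P_{n+j}-P_{2n+j})\le h\hat R^2.
\]
Each $v_j^2$ is counted at most $h$ times, and $\|y^t-[\bar y^t]\|\le Cv_{t-1}$. By \eqref{eq:basic}, \eqref{eq:sumgap} and the triangle inequality,
\begin{equation}\label{eq:disp}
\sum_{t\in I}\|y^{t+h}-y^t\|^2\le ChU.
\end{equation}

\emph{Step 3: the primal speed.} This step is a discrete Landau-type interpolation. We have $hd^t=(y^{t+h}-y^t)-\sum_{j=t}^{t+h-1}(d^j-d^t)$. Each term of the sum satisfies $\|d^j-d^t\|^2\le h\sum_{m=t}^{t+h-1}\|d^{m+1}-d^m\|^2$. Therefore
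\[
\|d^t\|^2\le\frac2{h^2}\|y^{t+h}-y^t\|^2+2h\sum_{m=t}^{t+h-1}\|d^{m+1}-d^m\|^2.
\]
By \eqref{eq:second}, $\sum_{m\ge n}\|d^{m+1}-d^m\|^2\le Cv_n^2$. Summing over $t\in I$ and using \eqref{eq:disp}, we get
\begin{equation}\label{eq:primal}
\sum_{t\in I}\|d^t\|^2\le C\Big(\frac Uh+h^2v_n^2\Big).
\end{equation}

\emph{Step 4: the dual speed.} We track the Lagrangian along the iterates, in the spirit of \cite{HongLuo}. Since $r^t\in\partial\Phi(y^t)+q^t$ and $q^{t+1}=q^t+Sy^{t+1}$,
\[
\Lambda_{t+1}-\Lambda_t\ge\ip{r^t}{d^t}+\|y^{t+1}\|_S^2\ge\|y^{t+1}\|_S^2-C\big(\|d^{t-1}\|^2+\|d^t\|^2\big).
\]
Sum over $t\in I$, and use \eqref{eq:values} and $\|d^n\|^2\le C\hat Rv_n$. This gives
\begin{equation}\label{eq:dual}
\sum_{t\in I}\|y^{t+1}\|_S^2\le C\hat Rv_n+C\sum_{t\in I}\|d^t\|^2.
\end{equation}

\emph{Step 5: a doubling recursion.} Since $nv_{2n}^2\le\sum_{t\in I}v_t^2$, inequalities \eqref{eq:primal} and \eqref{eq:dual} give a constant $C_1$, independent of $n$ and $h$, such that
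\[
v_{2n}^2\le C_1\Big(\frac{\hat Rv_n}n+\frac{\hat R^2}{nh}+\frac{\delta v_n}h+\frac{h^2}nv_n^2\Big).
\]
For $n\ge16C_1$, choose $h=\lfloor\sqrt{n/(16C_1)}\rfloor\ge\sqrt n/C$. Both $\hat Rn^{-3/4}$ and $\delta n^{-1/2}$ are at most $\epsilon_n$, so
\begin{equation}\label{eq:doubling}
v_{2n}^2\le\tfrac1{16}v_n^2+C\epsilon_nv_n+C\epsilon_n^2\le\tfrac18v_n^2+C\epsilon_n^2.
\end{equation}
For $n<16C_1$ the same bound holds, because then $v_{2n}\le C\hat R\le C\epsilon_n$.

Put $a_n=v_n^2/\epsilon_n^2$. Since $\epsilon_n\le2\epsilon_{2n}$, inequality \eqref{eq:doubling} gives $a_{2n}\le a_n/2+C$. As $a_1\le C$, it follows that $a_n\le C$ whenever $n$ is a power of two. Monotonicity of $v_t$ and the bound $v_0\le C\hat R$ now give $v_{k-1}\le C\epsilon_k$ for all $k\ge1$. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:main}(c):} We follow the error-bound approach of \cite{Latafat,YuanXiao}, with a direct construction of a nearby multiplier in place of an appeal to polyhedrality.

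The minimizer $x^\star$ is unique. The function $g$ is the support function of the closed box $\sum_iX_i$. Thus $s^\circ\in\sum_iX_i$ and $\ip{s^\circ}{x^\star}=g(x^\star)$. Consider any $\hat s$ with
\begin{equation}\label{eq:split}
\hat s_i\in X_i\quad\forall i,\qquad\sum_i\hat s_i=s^\circ.
\end{equation}
The inequalities $\ip{\hat s_i}{x^\star}\le g_i(x^\star)$ sum to an equality, so each is an equality and $\hat s_i\in\partial g_i(x^\star)$. Hence $([x^\star],-\nabla F([x^\star])-\hat s)\in\Zc^\star$. In particular, $\Zc^\star\neq\emptyset$.

Let $z^\star=([x^\star],q^\star)$ now be a point of the closed set $\Zc^\star$ nearest to $z^k$. Put
\[
\Delta=\|z^k-z^\star\|_\Zc^2-\|z^{k+1}-z^\star\|_\Zc^2\ge\nu v_k^2.
\]
Since $-q^\star-\nabla F([x^\star])\in\partial G([x^\star])$, inequality \eqref{eq:three} gives
\[
\sum_iB_i(y_i^{k+1})\le\Phi(y^{k+1})+\ip{q^\star}{y^{k+1}}-\phi^\star\le C\Delta.
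\]
By strong convexity, \eqref{eq:breg} and \eqref{eq:res}, $\frac\mu2\|\bar y^{k+1}-x^\star\|^2\le\sum_iB_i(\bar y^{k+1})\le C\Delta$. Using \eqref{eq:res} and \eqref{eq:breg} again, we obtain
\begin{equation}\label{eq:close}
\|y^{k+1}-[x^\star]\|^2\le C(1+\mu^{-1})\Delta,\qquad
\|q^{k+1}+\nabla F([x^\star])+s^{k+1}\|^2\le C\Delta.
\end{equation}
For the second bound, note that the vector equals $r^{k+1}-\big(\nabla F(y^{k+1})-\nabla F([x^\star])\big)$. Summing its blocks gives $\|\sum_is_i^{k+1}-s^\circ\|^2\le C\Delta$.

Each $s_i^{k+1}$ lies in $X_i$. Fix one of the $K$ coordinates. If the $N$ entries of $s^{k+1}$ in this coordinate sum to less than the entry of $s^\circ$, raise them within their intervals until the sums agree. Otherwise lower them in the same way. This is possible because $s^\circ\in\sum_iX_i$. Within a coordinate all changes have the same sign, so we obtain $\hat s$ satisfying \eqref{eq:split} and
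\[
\|\hat s-s^{k+1}\|^2\le\Big\|\sum_is_i^{k+1}-s^\circ\Big\|^2\le C\Delta.
\]
With \eqref{eq:close}, this shows that $\dist_\Zc^2(z^{k+1},\Zc^\star)\le C(1+\mu^{-1})\Delta$. Finally, $\Delta\le\dist_\Zc^2(z^k,\Zc^\star)-\dist_\Zc^2(z^{k+1},\Zc^\star)$, and \eqref{eq:linear} follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first prescribe iterates and subgradients, and then find convex functions that generate them, as in convex interpolation \cite{THG}. Fix a sufficiently large $k$. A \emph{pattern} consists of vectors $a$, $y^0,\ldots,y^k$ and $s^1,\ldots,s^k$ in $\RR^{NK}$ such that
\begin{equation}\label{eq:pattern}
s^{t+1}=-a-S\sum_{j=0}^ty^j-Sy^t-\Gamma(y^{t+1}-y^t),\qquad0\le t<k.
\end{equation}
Suppose that $F_i=\ip{a_i}{\cdot}$ and $s^t\in\partial G(y^t)$ for $1\le t\le k$. By \eqref{eq:compact}, IC-ADMM started at $y^0$ then produces $y^1,\ldots,y^k$. In this case
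\begin{equation}\label{eq:Rbound}
\|z^0-z^\circ\|_\Zc\le C\big(\|y^0\|+\|x^\star\|+\|a\|\big).
\end{equation}
The same iterates arise if $F=0$ and $a+s^t\in\partial G(y^t)$. Linear losses satisfy Assumption~\ref{as:smooth} for all $\ell_i\ge0$.

Patterns on disjoint sets of coordinates can be concatenated. Also, for any $d\in\RR^K$, replacing $(y_1^k,s_1^k)$ by $(y_1^k+d,\,s_1^k-\gamma_1d)$ preserves \eqref{eq:pattern}. We split the agents into two groups by setting $\sigma_1=1$ and $\sigma_i=-1$ for $i\ge2$.

\begin{Lemma}\label{lem:mode}
There is $\omega_0\in[1/C,1]$ with the following property. For every $\omega\in(0,\omega_0]$ there are $\theta\in[\omega/C,C\omega]$ and $u,n\in\RR^{2N}$ such that
\begin{gather*}
u_i=\xi_i(1,\sigma_i\theta)\ \text{ with }\ \tfrac12\le\xi_i\le1,\qquad\|u\|_S\ge\omega/C,\\
n_i\perp(1,\sigma_i\theta),\qquad\|n\|\le C,\qquad\|n_1\|\ge1/C.
\end{gather*}
Moreover, let $\zeta=e^{\ii\omega}\cos\omega$. For every $\alpha\in\mathbb C$, the sequences
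\[
y^t=\re(\alpha\zeta^t)\,u,\qquad s^t=\im(\alpha\zeta^t)\,n
\]
form a pattern for some $a\in\ran S$ with $\|a\|\le C|\alpha|$.
\end{Lemma}

{\bf Proof:} For $\theta\in[0,1]$, let $\lambda(\theta)$ be the minimum of $\|u\|_S^2/\|u\|_\Gamma^2$ over the nonzero vectors of the form $u_i=\xi_i(1,\sigma_i\theta)$. The function $\lambda$ is continuous, and the choice $\xi=\mathbf 1_N$ shows that $\lambda(\theta)\le C\theta^2$.

Scale a minimizer so that $\max_i|\xi_i|=\max_i\xi_i=1$. Then $c\,\xi^TL\xi\le\|u\|_S^2\le C\theta^2$. Since the graph is connected, there is a constant $\theta_0>0$ such that all $\xi_i\ge1/2$ when $\theta\le\theta_0$. The second coordinate of $(Su)_1$ is then
\begin{equation}\label{eq:Su}
c\theta\sum_{j\in\Nc_1}(\xi_1+\xi_j)\ge c\theta.
\end{equation}
Hence $\|u\|_S\ge\theta/C$ and $\lambda(\theta)\ge\theta^2/C$. By the intermediate value theorem, for each small $\omega$ there is $\theta\le\theta_0$ with $\lambda(\theta)=\sin^2\omega$, and this $\theta$ lies in $[\omega/C,C\omega]$. Define
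\[
n=\frac{\sin^2\!\omega\;\Gamma u-Su}{\sin\omega\cos\omega}.
\]
Stationarity of the quotient with respect to $\xi_i$ says that $n_i\perp(1,\sigma_i\theta)$. The bound $\|Su\|\le C\theta$ gives $\|n\|\le C$. By \eqref{eq:Su}, $\|n_1\|\ge(c\theta-C\theta^3)/\omega\ge1/C$ if $\omega_0$ is small enough.

Finally, $\zeta-1=\ii e^{\ii\omega}\sin\omega$ and $2\zeta-1=e^{2\ii\omega}$. Take $a=\re\big(\alpha/(\zeta-1)\big)Su$, so that $\|a\|\le C|\alpha|$. After summing the geometric series, the right side of \eqref{eq:pattern} becomes
\[
-\re\Big(\alpha\zeta^t\Big(\frac{2\zeta-1}{\zeta-1}Su+(\zeta-1)\Gamma u\Big)\Big)
=-\re\big(\ii\alpha\zeta^{t+1}\big)\,n=s^{t+1}.
\]
This proves the lemma. \hfill$\blacksquare$

In Lemma~\ref{lem:mode}, $\ip{n_i}{u_j}=0$ if $\sigma_i=\sigma_j$, and $|\ip{n_i}{u_j}|\le C\omega$ otherwise. Steps 1 and 3 below use this to build patterns of amplitude $\rho$ that satisfy, for all agents $i,j$ and all $1\le t,t'\le k$,
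\begin{equation}\label{eq:O}
\ip{s_i^t}{y_i^t}=0,\qquad
\ip{s_i^t}{y_j^{t'}}\le
\begin{cases}0,&\sigma_i=\sigma_j,\\ C\rho^2k^{-1/2},&\sigma_i\ne\sigma_j.\end{cases}
\end{equation}
We also use the bound $\cos\omega\ge e^{-\omega^2}$ for $0\le\omega\le1$. Any lower bound below whose right side is zero is trivial, so we take the scale parameters to be positive.

\medskip
\emph{Step 1: the terms involving only $\delta$.} For large $k$ we can choose $\omega\in[k^{-1/2},2k^{-1/2}]$ with $\omega\le\omega_0$ and $|\sin k\omega|=1$. Apply Lemma~\ref{lem:mode} with $\alpha=-\ii\rho$. The pattern satisfies \eqref{eq:O}, and
\begin{equation}\label{eq:single}
y^0=0,\qquad y^k=\pm\rho\,(\cos\omega)^k\,u,\qquad\|y^k\|_S\ge\rho k^{-1/2}/C,
\end{equation}
because $(\cos\omega)^k\ge e^{-4}$. Let $C_2\ge\max\{1,\|n\|\}$ be a constant. On $\RR^2$, take $F_i=0$ and
\[
g_i(x)=\ip{a_i}x+C_2\rho\,|x_2-\sigma_i\theta x_1|.
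\]
Then $a_i+s_i^t\in\partial g_i(y_i^t)$. Since $\sum_ia_i=0$, we have $\phi(x)\ge2\rho\theta|x_1|$ and $\phi(0)=0$. So we may take $x^\star=0$, and then $z^0=z^\circ=0$. Each $g_i$ is $C\rho$-Lipschitz. With $\rho=\delta/C$, the instance therefore lies in $\Pc(0,\delta)\subseteq\Pc(R,\delta)$. The first coordinate of $\bar y^k$ has modulus at least $\rho e^{-4}/2$. Hence
\begin{equation}\label{eq:L1}
\|y^k\|_S\ge\delta k^{-1/2}/C,\qquad\phi(\bar y^k)-\phi^\star\ge\delta^2k^{-1/2}/C.
\end{equation}

\emph{Step 2: passing to a shared constraint.} Let $b>0$ and $\tau=b/(8cNk)$. The following is a pattern with $K=1$:
\[
\tilde a=-b\,(N-1,-1,\ldots,-1),\qquad\tilde y^t=\tau\sigma,\qquad\tilde s^t=-\tilde a-(t+1)\tau cL\sigma.
\]
Since $|(L\sigma)_i|\le2N$, we have $\sigma_i\tilde s_i^t\ge b/2$ for $1\le t\le k$. Thus $\tilde s_i^t(\tilde y_j^{t'}-\tilde y_i^t)$ is zero if $\sigma_i=\sigma_j$, and is at most $-b\tau=-b^2/(8cNk)$ otherwise.

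Append this coordinate to any pattern that satisfies \eqref{eq:O} with
\begin{equation}\label{eq:rho}
\rho=b\,k^{-1/4}/C_3,
\end{equation}
where the constant $C_3\ge1$ is so large that the bound $C\rho^2k^{-1/2}$ in \eqref{eq:O} is at most $b\tau$. The enlarged pattern satisfies
\[
\ip{s_i^t}{y_j^{t'}-y_i^t}\le0\qquad\text{for all }i,j\text{ and }1\le t,t'\le k.
\]
Let $X$ be the convex hull of all these points $y_j^{t'}$. The last inequality says that $s_i^t\in\partial\iota_X(y_i^t)$. So the pattern is generated by $F_i=\ip{a_i}{\cdot}$ and $g_1=\cdots=g_N=\iota_X$, an instance with zero mismatch.

Apply this to the pattern \eqref{eq:single}. Then $K=3$, and $X$ is the convex hull of two segments. Every point of $X$ is optimal, because $\sum_ia_i=0$. The vectors $a$ and $y^0$ and all points of $X$ have norm at most $Cb$. By \eqref{eq:Rbound}, the choice $b=R/C$ gives an instance in $\Pc(R,0)$ with
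\begin{equation}\label{eq:L2}
\|y^k\|_S\ge Rk^{-3/4}/C.
\end{equation}
Together, \eqref{eq:L1} and \eqref{eq:L2} prove the first bound in \eqref{eq:low}, with $K\le3$.

\medskip
\emph{Step 3: a pattern that leaves the optimal set at time $k$.} Let $0<\rho\le b$ and $\omega=1/(4\sqrt k)$, with $k$ so large that $\omega\le\min\{\omega_0,1/48\}$. For an integer $m$ to be chosen, apply Lemma~\ref{lem:mode} at the frequencies $l\omega/m$, $l=1,\ldots,m$. Denote the resulting objects by $\zeta_l$ and $n^{(l)}$, and take
\[
\alpha_l=\frac{\rho\,(1+\ii)\,\zeta_l^{-k}}{\sqrt m\,\|n_1^{(l)}\|},\qquad\text{so that}\quad|\alpha_l|\le\frac{C\rho}{\sqrt m}.
\]
The concatenation of these $m$ patterns satisfies \eqref{eq:O}, $\sum_ia_i=0$ and $\|a\|,\|y^t\|,\|s^t\|\le C\rho$, with constants independent of $m$.

Let $\hat n\in\RR^{2m}$ be the unit vector with blocks $n_1^{(l)}/(\sqrt m\,\|n_1^{(l)}\|)$. It is orthogonal to every $y_1^t$, and
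\[
\ip{s_1^{k-j}}{\hat n}=\frac\rho m\sum_{l=1}^m\im\big((1+\ii)\zeta_l^{-j}\big).
\]
This equals $\rho$ for $j=0$. For $1\le j<k$ it is a Riemann sum, which tends to $\rho J_j$ as $m\to\infty$, where
\[
J_j=\int_0^1\frac{\cos(j\omega x)-\sin(j\omega x)}{(\cos\omega x)^j}\,dx
\le\frac{\sin j\omega-(1-\cos j\omega)}{j\omega}+4j\omega^2.
\]
The inequality uses $1\le(\cos\omega x)^{-j}\le1+2j\omega^2$. If $j\omega\le2$, then $1-\cos j\omega\ge(j\omega)^2/3$, so $1-J_j\ge j\omega(1/3-4\omega)\ge\omega/4$. If $j\omega>2$, then $1-J_j\ge1/2-4k\omega^2=1/4\ge\omega/4$. We can therefore fix $m$ so large that
\begin{equation}\label{eq:record}
\ip{s_1^t}{\hat n}\le\kappa\triangleq\rho(1-\omega/5)\quad(1\le t<k),\qquad\ip{s_1^k}{\hat n}=\rho.
\end{equation}

Now prepend one coordinate, called $x_0$. In this coordinate all iterates are zero, $a$ has the entries $(\kappa,b,\ldots,b)$, and every $s^t$ has the entries $-(\kappa,b,\ldots,b)$. The result is still a pattern satisfying \eqref{eq:O}. Let
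\[
d=\eta\,(1,\hat n),\qquad\eta=\frac{\rho\omega}{10\gamma_1}.
\]
By \eqref{eq:record}, the enlarged vectors satisfy
\begin{equation}\label{eq:kick}
\ip d{y_1^t}=0\ \ (t\le k),\qquad\ip{s_1^t}d\le0\ \ (t<k),\qquad
\ip{s_1^k-\gamma_1d}d=\frac{\eta\rho\omega}5-2\gamma_1\eta^2=0.
\end{equation}
Replace $(y_1^k,s_1^k)$ by $(y_1^k+d,\,s_1^k-\gamma_1d)$. We check that \eqref{eq:O} survives. Agent 1 is alone in its group, so the conditions with $\sigma_i=\sigma_j$ follow from \eqref{eq:kick}. For $j\ge2$, an inner product between the two groups changes either by $\ip{s_j^t}d\le\eta(C\rho-b)$ or by $-\gamma_1\ip d{y_j^t}\le C\eta\rho$. Both are at most $C\rho^2k^{-1/2}$, as required.

In the final pattern, the coordinate $x_0$ equals $\eta$ at $y_1^k$ and vanishes at all other iterates. Moreover,
\begin{equation}\label{eq:cost}
\sum_i\ip{a_i}x=\big(\kappa+(N-1)b\big)x_0,\qquad\text{so}\qquad
\sum_i\ip{a_i}{\bar y^k}\ge bw_1\eta\ge b\rho k^{-1/2}/C.
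\end{equation}

\emph{Step 4: the remaining terms of the objective gap.} We realize the pattern of Step 3 in two ways.

First, choose $\rho$ by \eqref{eq:rho} and apply the construction of Step 2. Since $\sum_i\tilde a_i=0$, relation \eqref{eq:cost} still holds. On $X$ we have $x_0\ge0$, with equality at $y_2^1$, so $\phi^\star=0$. All points of $X$ have norm at most $Cb$. By \eqref{eq:Rbound}, the choice $b=R/C$ gives an instance in $\Pc(R,0)$ with
\begin{equation}\label{eq:L3}
\phi(\bar y^k)-\phi^\star\ge R^2k^{-3/4}/C.
\end{equation}

Second, let $\rho\le b$ be arbitrary, and let $e_0$ be the unit vector of the coordinate $x_0$. Put $\hat s_1^t=s_1^t$, and $\hat s_i^t=s_i^t+be_0$ for $i\ge2$. These vectors have norm at most $C\rho$. Take $F_i=\ip{a_i}{\cdot}$ and
\[
g_i(x)=\iota_{\{x_0\ge0\}}(x)+\max\Big\{0,\ \max_{1\le t\le k}\ip{\hat s_i^t}x\Big\}.
\]
By \eqref{eq:O}, the maximum at $x=y_i^t$ is zero and is attained by the piece with index $t$. For $i\ge2$, the vector $-be_0$ is normal to the half-space $\{x_0\ge0\}$ at $y_i^t$. Hence $s_i^t\in\partial g_i(y_i^t)$ for all $i$ and $t$. The mismatch is at most $C\rho$, and $x^\star=0$ is a minimizer with $\phi^\star=0$. Choose $b=R/C$ and $\rho=\min\{R,\delta\}/C$, with the same large constant. By \eqref{eq:Rbound} and \eqref{eq:cost}, we obtain an instance in $\Pc(R,\delta)$ with
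\begin{equation}\label{eq:L4}
\phi(\bar y^k)-\phi^\star\ge R\min\{R,\delta\}\,k^{-1/2}/C.
\end{equation}

Since $R\delta\le R\min\{R,\delta\}+\delta^2$, we have
\[
(R+\delta)\epsilon_k\le R^2k^{-3/4}+2R\min\{R,\delta\}\,k^{-1/2}+3\delta^2k^{-1/2}.
\]
Thus \eqref{eq:L1}, \eqref{eq:L3} and \eqref{eq:L4} prove the second bound in \eqref{eq:low}. \hfill$\blacksquare$

\end{document}
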